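\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\hD}{\hat{\Delta}}
\DeclareMathOperator*{\avg}{avg}

\title{A Short Proof of Exact Feature Selection via\\ LOCO-Guided Adaptive Minipatch Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box regression algorithm can be turned into a feature selector by fitting it on many small random subsets of the data and gradually favoring the features that help it predict. Liu and Zheng recently proved that their procedure of this kind, LAMPS, recovers the support of a high-dimensional additive model with high probability. We give a short, self-contained proof of their theorem. We divide each leave-one-covariate-out (LOCO) score by the inclusion probability of its feature before making any approximation. What remains is a Lipschitz function of two averaged predictions, and the classical inequalities of Hoeffding and Bernstein suffice to control it. One induction then shows that signal probabilities double until they reach their cap, while noise probabilities stay within a constant factor of their initial value. The argument needs no coupling of feature subsets and no tail bound for sums of dependent losses. It also removes one assumption of the original theorem and weakens another.
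\end{abstract}

\section{Introduction}
Many accurate regression algorithms return predictions without indicating which features matter. Model-agnostic feature selection asks for the relevant features using those predictions alone. \citet{LiuZheng2026} propose LOCO-guided Adaptive Minipatch Sampling (LAMPS) for this task. Their main theorem says that, for an additive model with independent features and a well-trained base learner, LAMPS selects exactly the signal features after logarithmically many iterations, even when features outnumber observations. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{LOCO Importance and Adaptive Minipatch Ensembles}
The leave-one-covariate-out (LOCO) importance of a feature is the increase in prediction error caused by withholding it \citep{Lei2018}. \citet{GanZhengAllen2022} estimate it from an ensemble of models fitted on \emph{minipatches}, that is, random subsets of both observations and features. To withhold an observation or a feature, one averages the models that did not use it. LAMPS repeats this computation, and the scores from one iteration set the feature sampling probabilities for the next. Further background is given in Section~\ref{sec:related} of the Appendix.

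\subsection{From Prediction Accuracy to Feature Selection}
A feature sampled with probability $q_j$ has a score of order at most $q_j$. The score must therefore be estimated with an error that is small \emph{relative to} $q_j$, although $q_j$ depends on the data and the leave-one-out losses depend on one another. \citet{LiuZheng2026} split the error into several terms and recover the factor $q_j$ in each. This calls for a coupling of random feature subsets with coordinatewise estimates, and for an extension of the read-$k$ inequality of \citet{Gavinsky2015}. It also calls for an assumption that the lowest-scoring features are lightly sampled. Including its deterministic part, their proof passes through fourteen lemmas. We know of no other proof.

\paragraph{Contribution and organization.} Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:theory} states both the deterministic and the probabilistic guarantee of \citet{LiuZheng2026} for additive models, and the Appendix proves them from four lemmas. Three changes account for the simplification.
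\begin{itemize}[leftmargin=*]
\item We remove the factor $q_j$ once, by an identity that is exact for the finite ensemble. After that, predictions need only be accurate in the absolute sense, and a crude $\ell_1$ bound replaces the coupling.
\item We approximate each leave-one-out \emph{prediction} by a data-independent function of the held-out point. The average of the losses then becomes an i.i.d.\ average.
\item We follow the noise probabilities along with the signal probabilities. One invariant rules out both false positives and false negatives, and it shows that the assumption on the lowest-scoring features holds automatically.
\end{itemize}

\section{The Method: LOCO-Guided Adaptive Minipatch Sampling (LAMPS)}\label{sec:method}
The data $\bZ=(Z_i)_{i=1}^N$, $Z_i=(X_i,Y_i)$, are i.i.d.\ copies of $(X,Y)\in\bbR^M\times\bbR$. For $I\subset[N]$ with $|I|=n$ and nonempty $F\subset[M]$, let $\mu_{I,F}$ be the predictor that the base learner fits using only the observations in $I$ and the features in $F$. Fix a feature size $m$ and a cap $\delta\in(0,1)$ with $m\le\delta M$. We call $\bq$ \emph{admissible} if $\bq\in(0,\delta]^M$ and $\sum_jq_j=m$. Let $Q_{\bq}$ be the law of a set that contains each $j$ independently with probability $q_j$, conditioned on being nonempty.

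LAMPS has three more parameters: an ensemble size $K$, a number of iterations $B$, and a buffer $c_0>0$. It starts from $\bq^{(0)}=(m/M,\dots,m/M)$ and runs two modules for $b=1,\dots,B$.
\begin{itemize}[leftmargin=*]
\item \textbf{Scoring.} Draw $K$ independent minipatches $(I_k,F_k)$, where $I_k$ is a uniform $n$-subset of $[N]$ and, independently, $F_k\sim Q_{\bq^{(b-1)}}$. Let $\mu_{-i}$ be the average of $\mu_{I_k,F_k}(X_i)$ over the $k$ with $i\notin I_k$. Let $\mu_{-i}^{-j}$ be its average over the $k$ with $i\notin I_k$ and $j\notin F_k$. (Empty averages may be given any value.) Set
\[
\hD_j^{(b)}=\frac1N\sum_{i=1}^N\Big[(Y_i-\mu_{-i}^{-j})^2-(Y_i-\mu_{-i})^2\Big].
\]
\item \textbf{Updating.} Put $\tD_j=\hD_j^{(b)}-\min_l\hD_l^{(b)}+c_0/M$. Let $t^*$ be the largest $t\in(0,\max_l\tD_l]$ such that
\begin{equation}\label{eq:cap}
mt\le\delta\sum_l(\tD_l\wedge t),
\end{equation}
and set $q_j^{(b)}=m(\tD_j\wedge t^*)\big/\sum_l(\tD_l\wedge t^*)$.
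\end{itemize}
The output is $\hat S=\{j:q_j^{(B)}>\delta/2\}$.

\section{Theoretical Guarantees}\label{sec:theory}
Throughout, the features $X^{(1)},\dots,X^{(M)}$ are independent and
\begin{equation}\label{eq:model}
Y=\sum_{j\in S}f_j(X^{(j)})+\xi,
\end{equation}
where all summands are centered and square integrable, $\xi$ is independent of $X$, and $s=|S|\ge1$. We set $f_j=0$ for $j\notin S$ and write
\[
a_j=\bbE f_j^2(X^{(j)}),\qquad a=\min_{j\in S}a_j>0,\qquad A=\sum_{j\in S}a_j,\qquad m'=m-s\delta .
\]
Let $Q^1_{\bq,j}$ and $Q^0_{\bq,j}$ be the laws of $F\sim Q_{\bq}$ given $j\in F$ and given $j\notin F$, respectively. The oracle predictor is $\mu_F^\star(X)=\bbE(Y\mid X^{(F)})$, and the oracle importance is
\[
\Delta_j^\star(\bq)=\bbE\Big[\big(Y-\bbE_{F\sim Q^0_{\bq,j}}\mu_F^\star(X)\big)^2-\big(Y-\bbE_{F\sim Q_{\bq}}\mu_F^\star(X)\big)^2\Big].
\]
Assumptions and theorems carry the same numbers as in \citet{LiuZheng2026}.

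\subsection{Exact Feature Selection: Deterministic Guarantees}
The first two assumptions are shared by both theorems.

\begin{assumption}[Feature size]\label{ass:m}
For a constant $C_1>1$, $\;C_1\max\{\log M,\,s\delta+1\}\le m<\delta M/4$.
\end{assumption}

\begin{assumption}[Spread of signal strengths]\label{ass:ratio}
For a small constant $c_1>0$, $\;A\le c_1M^{C_1-1}a$.
\end{assumption}

The next two concern the errors in the shifted scores,
\[
\varepsilon_j^{(b)}=\Big(\hD_j^{(b)}-\min_l\hD_l^{(b)}\Big)-\Big(\Delta_j^\star(\bq^{(b-1)})-\min_l\Delta_l^\star(\bq^{(b-1)})\Big).
\]

\begin{assumption}[Signals dominate errors]\label{ass:signal}
We have $c_0<m'a/24$. For all $j\in S$ and $1\le b\le B$, $\;|\varepsilon_j^{(b)}|<q_j^{(b-1)}a_j/6$ and $\|\varepsilon_{S^c}^{(b)}\|_1<m'a_j/24$.
\end{assumption}

\begin{assumption}[Buffer dominates errors]\label{ass:noise}
$c_0>\frac{4m}{\delta}\big(\max_{1\le b\le B}\|\varepsilon_{S^c}^{(b)}\|_\infty+10M^{-C_1}A\big)$.
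\end{assumption}

\begin{thm}[Deterministic support recovery]\label{thm:det}
Consider model~\eqref{eq:model}.
\begin{enumerate}
\item \textbf{(No false negative)} If Assumptions~\ref{ass:m}--\ref{ass:signal} hold with $c_1\le1/36$, and $B>\log_2\frac{\delta M}{2m}$, then $S\subset\hat S$.
\item \textbf{(No false positive)} If Assumptions~\ref{ass:m} and~\ref{ass:noise} hold, then $\hat S\subset S$.
\end{enumerate}
\end{thm}

\subsection{Exact Feature Selection: Probabilistic Guarantees}
The main theorem replaces Assumptions~\ref{ass:signal} and~\ref{ass:noise} with conditions on the learner and the ensemble. Here we normalize $\bbE Y^2=1$, so that $a\le1$, and $c>0$ denotes a small constant.

\begin{assumption}[Boundedness]\label{ass:bounded}
For a constant $L$, $\;|Y|\le L$ and $|\mu_{I,F}|\le L$ for all $I,F$.
\end{assumption}

\begin{assumption}[Observations per minipatch]\label{ass:n}
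$n/N\le c\,a^2/\log(MN)$.
\end{assumption}

\begin{assumption}[Ensemble size]\label{ass:K}
$K\ge (M/m)\log(MN)/(c\,a^2)$.
\end{assumption}

\begin{assumption}[Reference path]\label{ass:path}
There are admissible vectors $\bq^{\star(b)}$, $0\le b<B$, independent of $\bZ$, such that $\bq^{\star(0)}=\bq^{(0)}$ and $\|\bq^{(b)}-\bq^{\star(b)}\|_1\le c\,a$.
\end{assumption}

\begin{assumption}[Training error]\label{ass:train}
Let $\varepsilon_{\rm train}(F)=\bbE_X\big|\avg_I\mu_{I,F}(X)-\mu_F^\star(X)\big|$, where $\avg_I$ averages over all $n$-subsets of $[N]$ and $\bZ$ is held fixed. For all $0\le b<B$, $j\in[M]$ and $h\in\{0,1\}$,
\[
\bbE_{F\sim Q^h_{\bq^{\star(b)},j}}\,\varepsilon_{\rm train}(F)\le c\,a .
\]
\end{assumption}

\begin{thm}[Support recovery with high probability]\label{thm:main}
Fix $\kappa\in(0,1/8]$ and $C'>0$. There is $c>0$, depending only on $\kappa,C',C_1,L$ and a lower bound for $1-\delta$, with the following property. In model~\eqref{eq:model}, let Assumptions~\ref{ass:m}, \ref{ass:ratio} (with $c_1\le c$) and \ref{ass:bounded}--\ref{ass:train} hold, and let
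\[
c_0=\kappa m'a,\qquad \log_2\frac{\delta M}{2m}<B\le C'M .
\]
Then $\hat S=S$ with probability at least $1-(MN)^{-1}$.
\end{thm}

The inequalities in Assumptions~\ref{ass:path} and~\ref{ass:train} involve random quantities. If they hold only on an event $\mathcal E$, our proof gives $\bbP(\mathcal E\cap\{\hat S\ne S\})\le(MN)^{-1}$.

\begin{remark}[Comparison with the original statement]\label{rmk:compare}
Theorem~\ref{thm:main} implies Theorem~2 of \citet{LiuZheng2026}. Their Assumptions~6--8 use $\mathrm{SNR}_{\min}\wedge\mathrm{SR}_{\min}=a/\max\{1-A,A\}$ in place of $a$, and this quantity lies in $[a,2a]$. Their Assumption~6 also keeps $1-\delta$ bounded away from zero. Their Assumption~9 has the smaller bound $c\,(m'/m)a$, and their proof takes $\kappa<1/24$.

Two of their conditions are dropped. First, their Assumption~8 bounds two entrywise relative distances in addition to the $\ell_1$ distance. Second, their Assumption~10 requires the minimizers of the empirical and oracle scores to have sampling probability $O(m/M)$ in every iteration. We obtain the latter as a conclusion (Remark~\ref{rmk:ten}).
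\end{remark}

\subsection{Proof Sketch}
\paragraph{Accuracy of the scores.} Let $u^1$ and $u^0$ be the average predictions of the minipatches that do and do not contain feature $j$, and let $p$ be the proportion that do. The full ensemble predicts $u^0+p(u^1-u^0)$. Writing $u=(u^0,u^1)$, the LOCO loss difference at a response $y$ is
\begin{equation}\label{eq:identity}
\begin{split}
(y-u^0)^2-\big(y-u^0-p(u^1-u^0)\big)^2&=p\,G_p(y,u),\\
\text{where}\quad G_p(y,u)&=2(u^1-u^0)(y-u^0)-p(u^1-u^0)^2 .
\end{split}
\end{equation}
The factor $p$ is of order $q_j$, and $G$ is a fixed polynomial. An absolute error $\tau$ in the two predictions therefore costs only $O(\tau q_j)$ in the score.

\paragraph{Evolution of the probabilities.} Suppose that all noise probabilities are close to $m/M$, up to constant factors. The noise scores are then smaller than the offset $c_0/M$, so the shifted noise scores agree up to a factor of two. The update thus returns the noise probabilities to the same range. Meanwhile each signal score is at least $aq_j/2$, which is enough to double $q_j$ or bring it to the cap.

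\section{Discussion}
Exact recovery by LAMPS follows from the identity~\eqref{eq:identity}, two classical concentration inequalities, and an invariant of the update rule. The additive model enters only through the oracle calculation in Lemma~\ref{lem:oracle}. The estimation bound in Lemma~\ref{lem:relative} uses neither additivity nor independence of the features, so it may also be useful for the interaction and correlated models of \citet{LiuZheng2026}, which we have not revisited. The $\ell_1$ condition in Assumption~\ref{ass:path} remains a hypothesis on the algorithm's trajectory. It would be interesting to replace it with conditions on the base learner alone.

\appendix

\section{Additional Related Work}\label{sec:related}
\paragraph{Adaptive minipatch literature.} The algorithm and both theorems are due to \citet{LiuZheng2026}. We keep their plan of proving geometric growth of the signal probabilities from relative error bounds, and their use of Bernstein's inequality for the finite ensemble. Lemmas~\ref{lem:update} and~\ref{lem:oracle} are compact versions of estimates in their paper. A population form of~\eqref{eq:identity} also appears there, in the treatment of the training error. The difference here is that we apply it to the empirical score at the outset. \citet{ChengZheng2026} study the same sampling scheme through a leave-two-out analysis, with the different goal of valid confidence intervals. Capped sampling distributions are also familiar from boosting; see, for example, \citet{Warmuth2007}.

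\paragraph{Subsampled ensemble literature.} \citet{MentchHooker2016} treat the prediction of a subsampled ensemble at a fixed point as a U-statistic, and we adopt this view. Lemma~\ref{lem:block} is the blocking argument of \citet[Section~5]{Hoeffding1963} with one more application of Jensen's inequality. \citet{Qian2024} use the same argument of Hoeffding to obtain tail bounds for ensembles. \citet{Cornec2010} bounds the risk of a subsampled ensemble through the held-out losses of its individual members.

\section{Notation and Standard Facts for the Proofs}
Assumption~\ref{ass:m} is in force from now on. It gives
\[
m'\ge1,\qquad m'\ge(1-1/C_1)\,m,\qquad M>4,\qquad S^c\neq\emptyset .
\]
For admissible $\bq$, let $r_j=\prod_{l\ne j}(1-q_l)$ and
\[
p_j=\bbP_{F\sim Q_{\bq}}(j\in F)=\frac{q_j}{1-(1-q_j)r_j}.
\]
Since $r_j\le e^{-(m-\delta)}$ and $m-\delta\ge m'\ge 1$, we have
\begin{equation}\label{eq:basic}
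r_j\le\min\{\tfrac12,\,3M^{-C_1}\},\qquad q_j\le p_j\le2q_j,\qquad 1-p_j\ge(1-q_j)(1-r_j)\ge\tfrac{1-\delta}{2}.
\end{equation}
Put $\rho=3M^{-C_1}A$. Under Assumption~\ref{ass:ratio}, $\rho\le3c_1a/M$.

We quote only two results; both can be found in \citet[Chapter~2]{BLM2013}.
\begin{itemize}[leftmargin=*]
\item \emph{Hoeffding's lemma.} If $|W|\le D$, then $\bbE e^{t(W-\bbE W)}\le e^{t^2D^2/2}$ for all real $t$.
\item \emph{Bernstein's inequality.} If $|W|\le1$, $\bbE W^2\le\theta$, and $\bar W$ is the mean of $K$ independent copies of $W$, then $\bbP(|\bar W-\bbE W|>t)\le2\exp\{-Kt^2/(2\theta+4t/3)\}$ for $t>0$. In particular, for $0<\tau\le1/2$,
\begin{equation}\label{eq:bernstein}
\bbP\big(|\bar W-\bbE W|>\tau\theta\big)\le2e^{-K\theta\tau^2/3}.
\end{equation}
\end{itemize}

\section{Property of the Probability Update}
\begin{lem}\label{lem:update}
In every iteration $b$, the vector $\bq^{(b)}$ is admissible and $q_j^{(b)}=\delta\wedge\lambda\tD_j$ for all $j$, where $\lambda$ satisfies
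\[
\frac{m'}{\sum_{l\notin S}\tD_l}\le\lambda\le\frac{m}{c_0}.
\]
\end{lem}
\begin{proof}
The value $t=c_0/M=\min_l\tD_l$ satisfies~\eqref{eq:cap}, because $m\le\delta M$. By continuity, $t^*$ exists, $t^*\ge c_0/M$, and \eqref{eq:cap} is an equality at $t^*$ if $t^*<\max_l\tD_l$. Set $\lambda=m/\sum_l(\tD_l\wedge t^*)$, which is at most $m/c_0$. Then $\lambda t^*\le\delta$, with equality if some $\tD_j$ exceeds $t^*$. Hence $q_j^{(b)}=\lambda(\tD_j\wedge t^*)=\delta\wedge\lambda\tD_j$. Summing over $j$ gives $m\le s\delta+\lambda\sum_{l\notin S}\tD_l$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:det} and Its Auxiliary Lemma}
Both theorems use the following bounds on the oracle scores.

\begin{lem}\label{lem:oracle}
For every admissible $\bq$ and every $j\in[M]$, $\;p_j(a_j-\rho)\le\Delta_j^\star(\bq)\le2p_ja_j$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Fix an iteration $b$ and write $\Delta_j^\star=\Delta_j^\star(\bq^{(b-1)})$. By Lemma~\ref{lem:oracle}, the oracle scores of noise features are nonpositive, and $\min_l\Delta_l^\star\in[-\rho,0]$. Therefore
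\[
\tD_j\ge\Delta_j^\star-|\varepsilon_j^{(b)}|\quad(j\in S),\qquad
\tD_l\le\rho+|\varepsilon_l^{(b)}|+c_0/M\quad(l\notin S).
\]

\emph{No false negatives.} Here $M\rho\le a/12$. For $j\in S$, Lemma~\ref{lem:oracle} and Assumption~\ref{ass:signal} give
\[
\tD_j\ge\Big(1-\frac1{12}-\frac16\Big)a_jq_j^{(b-1)},\qquad
\sum_{l\notin S}\tD_l\le\Big(\frac1{12}+\frac1{24}+\frac1{24}\Big)m'a_j .
\]
So $\lambda\ge6/a_j$ in Lemma~\ref{lem:update}, and $q_j^{(b)}\ge\delta\wedge2q_j^{(b-1)}$. It follows that $q_j^{(B)}\ge\delta\wedge(2^Bm/M)>\delta/2$.

\emph{No false positives.} For $l\notin S$, the bound $\lambda\le m/c_0$ and Assumptions~\ref{ass:noise} and~\ref{ass:m} give
\[
q_l^{(B)}\le\frac m{c_0}\big(\rho+|\varepsilon_l^{(B)}|\big)+\frac mM<\frac\delta4+\frac\delta4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
By independence, $\mu_F^\star=\sum_{k\in F}f_k$. A feature $k\ne j$ lies in $F$ with probability $q_k$ under $Q^1_{\bq,j}$, and with probability $\pi_k=q_k/(1-r_j)$ under $Q^0_{\bq,j}$. Thus the functions $u^h=\bbE_{F\sim Q^h_{\bq,j}}\mu_F^\star$ satisfy
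\[
u^0=\sum_{k\ne j}\pi_kf_k,\qquad u^1-u^0=f_j-r_ju^0 .
\]
The terms of~\eqref{eq:model} are orthogonal, so~\eqref{eq:identity} gives
\[
\frac{\Delta_j^\star(\bq)}{p_j}=\bbE\,G_{p_j}(Y,u(X))
=(2-p_j)a_j-r_j\sum_{k\ne j}\big\{2\pi_k(1-\pi_k)+p_jr_j\pi_k^2\big\}a_k .
\]
Each expression in braces lies between $0$ and $2\pi_k-\pi_k^2\le1$, and $r_jA\le\rho$ by~\eqref{eq:basic}.
\end{proof}

\section{Proofs for Theorem~\ref{thm:main}}
\subsection{Proof of Theorem~\ref{thm:main}}
The only probabilistic input is the next lemma. Its constants $C_2,c_2>0$ depend only on $L$, $C_1$ and a lower bound for $1-\delta$.

\begin{lem}\label{lem:relative}
Let Assumption~\ref{ass:bounded} hold and let $n/N\le\tau\le1/2$. Fix $0\le b<B$, $j\in[M]$, and an admissible $\bq^\star$ independent of $\bZ$. Write $\bq=\bq^{(b)}$. Outside an event of probability at most $20N\exp\{-c_2\tau^2\min(Km/M,\,N/n)\}$, the conditions
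\begin{equation}\label{eq:conditions}
q_j\ge\frac{m'}{2M},\qquad\|\bq-\bq^\star\|_1\le\tau,\qquad
\max_{h\in\{0,1\}}\bbE_{F\sim Q^h_{\bq^\star,j}}\varepsilon_{\rm train}(F)\le\tau
\end{equation}
together imply $|\hD_j^{(b+1)}-\Delta_j^\star(\bq)|\le C_2\tau q_j$.
\end{lem}

\paragraph{The good event.} Put $\gamma=\kappa(1-1/C_1)/8$, $\eta=\min\{1/2,\gamma/C_2\}$ and $\tau=\eta a$. Take $c\le\min\{\eta,\gamma/6\}$. Then
\[
2\rho+C_2\tau\le2\gamma a\le\frac{c_0}{4m}\le\frac a2 .
\]
Assumption~\ref{ass:n} gives $n/N\le\tau$, and Assumptions~\ref{ass:path} and~\ref{ass:train} give the last two conditions in~\eqref{eq:conditions} for $\bq^\star=\bq^{\star(b)}$. Apply Lemma~\ref{lem:relative} to all $BM$ pairs $(b,j)$. By Assumptions~\ref{ass:n} and~\ref{ass:K}, the exceptional events have total probability at most $20C'(MN)^{2-c_2\eta^2/c}$. This is at most $(MN)^{-1}$ when $c$ is small enough. Outside these events, Lemma~\ref{lem:oracle} and~\eqref{eq:basic} show that, whenever $q_j^{(b)}\ge m'/(2M)$,
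\begin{equation}\label{eq:scores}
|\hD_j^{(b+1)}|\le\frac{c_0}{4m}\,q_j^{(b)}\quad\text{if }j\notin S,\qquad
\hD_j^{(b+1)}\ge\frac a2\,q_j^{(b)}\quad\text{if }j\in S.
\end{equation}

\paragraph{The invariant.} We claim that, for $0\le b\le B$,
\begin{equation}\label{eq:invariant}
\frac{m'}{2M}\le q_j^{(b)}\le\frac{2m}{M}\quad(j\notin S),\qquad
q_j^{(b)}\ge\delta\wedge\frac{2^bm}{M}\quad(j\in S).
\end{equation}
This is clear for $b=0$. Suppose it holds for some $b<B$. Then~\eqref{eq:scores} applies to every $j$. Noise scores are at most $c_0/(2M)$ in absolute value and signal scores are positive, so $|\min_l\hD_l^{(b+1)}|\le c_0/(2M)$. The shifted scores in iteration $b+1$ therefore satisfy
\[
\frac{c_0}{M}\le\tD_j\le\frac{2c_0}{M}\quad(j\notin S),\qquad
\tD_j\ge\frac a2\,q_j^{(b)}\quad(j\in S).
\]
By Lemma~\ref{lem:update}, $q_j^{(b+1)}=\delta\wedge\lambda\tD_j$ with $m'/(2c_0)\le\lambda\le m/c_0$. For $j\notin S$ we get $m'/(2M)\le\lambda\tD_j\le2m/M<\delta$. For $j\in S$ we get $\lambda\tD_j\ge q_j^{(b)}/(4\kappa)\ge2q_j^{(b)}$. This proves~\eqref{eq:invariant} for $b+1$.

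Finally, $2m/M<\delta/2<2^Bm/M$, so~\eqref{eq:invariant} at $b=B$ gives $\hat S=S$.\qed

\begin{remark}\label{rmk:ten}
On the good event, every signal score is at least $am/(2M)>c_0/(2M)$, so the smallest empirical score belongs to a noise feature. The same is true of the oracle scores, by Lemma~\ref{lem:oracle}. Hence~\eqref{eq:invariant} yields Assumption~10 of \citet{LiuZheng2026} with constant $2$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:relative}}
The randomness of the data is handled by the following form of Hoeffding's bound for U-statistics.

\begin{lem}\label{lem:block}
Let $Z_1,\dots,Z_N$ be independent. For each $n$-subset $I$ of $[N]$, let $g_I(x)\in[-D,D]$ be a measurable function of $x$ and $(Z_i)_{i\in I}$, and put $g=\avg_Ig_I$. For every fixed probability measure $\nu$ and every $\tau>0$,
\[
\bbP\Big(\int|g(x)-\bbE g(x)|\,d\nu(x)>\tau\Big)\le2\exp\Big\{-\frac{\lfloor N/n\rfloor\tau^2}{2D^2}\Big\}.
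\]
\end{lem}

Write $p=p_j$, $Q^h=Q^h_{\bq,j}$ and $Q^{\star h}=Q^h_{\bq^\star,j}$ for $h\in\{0,1\}$. Constants in $O(\cdot)$ depend only on $L$. We call an event \emph{likely} if it fails with probability at most $2\exp\{-c_2\tau^2\min(Km/M,N/n)\}$, for a suitably small $c_2$. Steps~2 and~3 use $6N+4\le10N$ likely events, which accounts for the probability in the lemma.

\paragraph{Step 1: Changing the sampling vector.} Every function $\phi$ of the feature set with $|\phi|\le L$ satisfies
\begin{equation}\label{eq:lipschitz}
\big|\bbE_{F\sim Q^h}\phi(F)-\bbE_{F\sim Q^{\star h}}\phi(F)\big|=O(\|\bq-\bq^\star\|_1).
\end{equation}
To see this, let $T\subset[M]\setminus\{j\}$ contain each $l$ independently with probability $q_l$. For any function $\psi$, the mean $\bbE\psi(T)$ is affine in each $q_l\in[0,1]$, with slope at most $2\|\psi\|_\infty$ in absolute value. It is therefore $2\|\psi\|_\infty$-Lipschitz in the $\ell_1$ norm. Now
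\[
\bbE_{Q^1}\phi=\bbE\,\phi(T\cup\{j\}),\qquad
\bbE_{Q^0}\phi=\frac{\bbE[\phi(T)\ind(T\ne\emptyset)]}{\bbE\,\ind(T\ne\emptyset)},
\]
and the denominator is at least $1/2$ at both $\bq$ and $\bq^\star$ by~\eqref{eq:basic}. This proves~\eqref{eq:lipschitz}. The bound is deterministic, so $\phi$ and $\bq$ may depend on the data.

\paragraph{Step 2: Randomness of the minipatches.} Condition on $\bZ$ and the first $b$ iterations. Then $\bq$ is fixed and the next $K$ minipatches are i.i.d. We may assume $q_j\ge m'/(2M)$, since otherwise the lemma claims nothing. By~\eqref{eq:basic}, the events
\[
E_i^h=\{i\notin I,\ \ind(j\in F)=h\}
\]
have probabilities
\[
\theta_1=(1-n/N)\,p\ge\frac{m'}{4M},\qquad\theta_0=(1-n/N)(1-p)\ge\frac{1-\delta}4 .
\]
Both are at least a constant multiple of $m/M$. Let $K_i^h$ count the minipatches in $E_i^h$, let $\hat u_i^h$ be their average prediction at $X_i$, and put $\hat p_i=K_i^1/(K_i^0+K_i^1)$. Apply~\eqref{eq:bernstein} to $W=\ind(E_i^h)$ and to $W=\ind(E_i^h)\mu_{I,F}(X_i)/L$. On the resulting $4N$ likely events, $|K_i^h/(K\theta_h)-1|\le\tau\le1/2$, so no average is empty. Taking ratios gives, for all $i$ and $h$,
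\begin{equation}\label{eq:mc}
\frac{\hat p_i}{p}=1+O(\tau),\qquad
\hat u_i^h=\avg_{I\not\ni i}\,\bbE_{F\sim Q^h}\mu_{I,F}(X_i)+O(\tau).
\end{equation}

\paragraph{Step 3: Randomness of the data.} In this step we condition only on $\bq^\star$, which leaves the law of $\bZ$ unchanged. Define
\[
g_I^h(x)=\bbE_{F\sim Q^{\star h}}\mu_{I,F}(x),\qquad v_I^h(x)=\bbE_{\bZ}\,g_I^h(x),\qquad v^h=\avg_Iv_I^h .
\]
The pair of functions $v=(v^0,v^1)$ does not depend on $\bZ$. We apply Lemma~\ref{lem:block} in three ways.

First, condition on $Z_i$, use the other $N-1$ observations, and let $\nu$ be the point mass at $X_i$. Since $\lfloor(N-1)/n\rfloor\ge N/(2n)$, it is likely that $\avg_{I\not\ni i}g_I^h(X_i)$ is within $\tau$ of $\avg_{I\not\ni i}v_I^h(X_i)$. The latter average omits a fraction $n/N\le\tau$ of the sets $I$, so it is within $2L\tau$ of $v^h(X_i)$. Thus, on $2N$ likely events,
\begin{equation}\label{eq:point}
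\avg_{I\not\ni i}g_I^h(X_i)=v^h(X_i)+O(\tau)\qquad\text{for all }i,h.
\end{equation}
Second, use all $N$ observations and let $\nu$ be the law of $X$. On two likely events,
\begin{equation}\label{eq:L1}
\bbE_X\Big|\avg_Ig_I^h(X)-v^h(X)\Big|\le\tau\qquad(h=0,1).
\end{equation}
Third, use subsets of size one and the bounded independent variables $G_t(Y_i,v(X_i))$. On two likely events,
\begin{equation}\label{eq:iid}
\Big|\frac1N\sum_{i=1}^NG_t(Y_i,v(X_i))-\bbE_{X,Y}\,G_t(Y,v(X))\Big|\le\tau
\end{equation}
for $t=0$ and $t=1$. Since $G_t$ is affine in $t$, \eqref{eq:iid} then holds for all $t\in[0,1]$, including the data-dependent value $t=p$.

\paragraph{Step 4: Combining the bounds.} Suppose that all these events occur and that~\eqref{eq:conditions} holds. By \eqref{eq:mc}, \eqref{eq:lipschitz} and~\eqref{eq:point},
\begin{equation}\label{eq:close1}
\hat u_i^h=v^h(X_i)+O(\tau)\qquad\text{for all }i,h.
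\end{equation}
Let $u^h=\bbE_{F\sim Q^h}\mu_F^\star$. Pass from $v^h$ to $\avg_Ig_I^h$, then to $\bbE_{F\sim Q^{\star h}}\mu_F^\star$, and then to $u^h$. By~\eqref{eq:L1}, the definition of $\varepsilon_{\rm train}$, and~\eqref{eq:lipschitz} with $|\mu_F^\star|\le L$,
\begin{equation}\label{eq:close2}
\bbE_X|v^h(X)-u^h(X)|\le\tau+\bbE_{F\sim Q^{\star h}}\varepsilon_{\rm train}(F)+O(\tau)=O(\tau).
\end{equation}
The polynomial $(t,y,u)\mapsto G_t(y,u)$ is bounded and Lipschitz on $[0,1]\times[-L,L]^3$. Also, $\mu_{-i}^{-j}=\hat u_i^0$ and $\mu_{-i}=\hat u_i^0+\hat p_i(\hat u_i^1-\hat u_i^0)$. Therefore
\begin{align*}
\frac{\hD_j^{(b+1)}}{p}
&=\frac1N\sum_{i=1}^N\frac{\hat p_i}{p}\,G_{\hat p_i}(Y_i,\hat u_i)&&\text{by \eqref{eq:identity}}\\
&=\frac1N\sum_{i=1}^NG_p(Y_i,v(X_i))+O(\tau)&&\text{by \eqref{eq:mc} and \eqref{eq:close1}}\\
&=\bbE_{X,Y}\,G_p(Y,u(X))+O(\tau)&&\text{by \eqref{eq:iid} and \eqref{eq:close2}}\\
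&=\frac{\Delta_j^\star(\bq)}{p}+O(\tau)&&\text{by \eqref{eq:identity}}.
\end{align*}
Multiplying by $p\le2q_j$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:block}}
Let $k=\lfloor N/n\rfloor$ and $V(x)=g(x)-\bbE g(x)$. Then $V(x)$ is the average, over all $k$-tuples $(I_1,\dots,I_k)$ of disjoint $n$-subsets of $[N]$, of
\[
\frac1k\sum_{l=1}^k\big(g_{I_l}(x)-\bbE g_{I_l}(x)\big).
\]
The summands in each such sum are independent. Jensen's inequality and Hoeffding's lemma give $\bbE e^{tV(x)}\le e^{t^2D^2/(2k)}$ for all real $t$. By Jensen's inequality again, for $t>0$,
\[
\bbE\exp\Big\{t\int|V|\,d\nu\Big\}\le\int\bbE\big(e^{tV(x)}+e^{-tV(x)}\big)\,d\nu(x)\le2e^{t^2D^2/(2k)} .
\]
Markov's inequality with $t=k\tau/D^2$ gives the claim.\qed

\end{document}
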